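# The Number of Optimal Lines in Reduced $K$-means Clustering and the Cost of Finding One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced $k$-means clustering fits $k$ centers together with a subspace containing them. Its global minimizer is known to converge almost surely to the set of population minimizers. We ask how many subspaces this set can contain, and how quickly the minimizer can be computed. Throughout, the subspace is a line, the loss is squared distance, and the distribution is uniform on $N$ points in a fixed dimension $p\ge2$. Under the hypothesis of the consistency theorem, there are at most $k^{O(\log k)}N^{O(1)}$ optimal lines. For every large $k$, we construct a population of at most $2k^2$ points that satisfies this hypothesis and has $k^{\Omega(\log k)}$ optimal lines, each almost surely a limit point of the estimator. A global minimizer can be computed in time $k^{O(\log k)}$ times a polynomial in the input length whose degree does not depend on $k$. Under the Exponential Time Hypothesis, the exponent $\log k$ is optimal up to a constant factor, even in the plane.

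## 1. Introduction

Cluster analysis sorts objects into homogeneous groups, and often only a few directions in the data separate the groups. Clustering the leading principal components can miss these directions. De Soete & Carroll (1994) therefore introduced reduced $k$-means (RKM) clustering, which chooses the centers and a $q$-dimensional subspace together. For $q=1$ and a distribution $P$ on $\mathbb R^p$, the problem is
$$m_k(P):=\min_{\|a\|=1}\ \min_{f_1,\dots,f_k\in\mathbb R}\int\min_j\|x-f_ja\|^2\,P(dx).$$
We call $\mathbb Ra$ an *optimal line* if $a$ attains the minimum.

Extending Pollard (1981), Terada (2012) proved that if $P$ has a finite second moment and $m_{k-1}(P)>m_k(P)$, then the empirical global minimizer converges almost surely to the set of population minimizers. Two improvements would be useful. One is to show that this set contains few subspaces; Terada's dimension criterion assumes that it contains only one. The other is to compute the estimator efficiently, since the alternating algorithm described there relies on random starts and may stop at a local minimum.

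The available bounds are polynomials in the number $N$ of points whose degree grows with $k$. Inaba et al. (1994) enumerate all $N^{O(kp)}$ Voronoi partitions. For a fixed line, the problem is a shortest path problem (Fisher, 1958; Grønlund et al., 2017). The halving argument for parametric shortest paths (Gusfield, 1980; Nikolova et al., 2006) can therefore be adapted to give $N^{O(p\log k)}$. Shortest paths with several parameters were treated by Chillara, Gajjar & Raja (see arXiv:2612.23316).

In the other direction, Carstensen (1983), Mulmuley & Shah (2001) and Gajjar & Radhakrishnan (2019) constructed graphs with quasi-polynomially many parametric shortest paths. Their edge costs are chosen freely, and their paths are optimal at different parameter values rather than tied for one global optimum. Recent lower bounds for exact $k$-means (e.g., Cohen-Addad et al., 2026) concern unconstrained centers.

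In this paper, the limit of both improvements is determined for $q=1$, squared loss, equally weighted points and fixed $p$. The number of optimal lines (when $m_{k-1}>m_k$) and the running time are at most $k^{O(\log k)}$ times a polynomial of degree independent of $k$. The exponent $\log k$ is necessary, unconditionally for the number of lines and under the Exponential Time Hypothesis (ETH) for the time.

The examples are small perturbations of an arithmetic progression. They borrow the ideas of digit encoding, reflection and planar simulation from the three constructions above. The upper bound rests on the fact that nearly optimal clusterings of equally weighted points cannot cross. It also uses the weighting method of Cole (1987); the link between small formulas and few parametric optima appears, for one parameter, in Hrubeš & Yehudayoff (2021).

Section 2 reformulates the problem, and Section 3 lists the tools. Section 4 proves two auxiliary propositions. The theorem on optimal lines is stated in Section 5 and proved in Section 6. Section 7 treats computation.

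## 2. Reduced $k$-means clustering on a line

### 2.1. Partitions and eigenvalues

Let $P$ give mass $1/N$ to each of $x_1,\dots,x_N\in\mathbb R^p$. Repetitions are allowed, so every empirical measure has this form. Throughout, $k\ge2$, and a *partition* is a partition of $\{1,\dots,N\}$ into at most $k$ nonempty classes. Put
$$B_\pi:=\sum_{C\in\pi}\frac{S_CS_C^T}{|C|},\qquad S_C:=\sum_{i\in C}x_i,$$
and let $\lambda(\pi)$ be the largest eigenvalue of $B_\pi$. Given $\pi$ and $a$, the best centers are the projections of the class means. Hence
$$N\,m_k(P)=\sum_i\|x_i\|^2-\lambda^*,\qquad \lambda^*:=\max_\pi\lambda(\pi).$$
A partition with $\lambda(\pi)=\lambda^*$ is *optimal*. The optimal lines are those spanned by top eigenvectors of optimal partitions.

### 2.2. The relation to one-dimensional $k$-means clustering

For fixed $a$, maximizing $a^TB_\pi a$ is the same as minimizing the $k$-means cost of the projected data,
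$$w_\pi(a):=\sum_{C\in\pi}\frac1{|C|}\sum_{i<j\in C}\big(a^T(x_i-x_j)\big)^2. \tag{1}$$
A *cover* is a family of partitions that contains a minimizer of $w_\pi(a)$ for every $a\in\mathbb R^p$. Every cover contains an optimal partition.

**Lemma 1.** *Suppose that $m_{k-1}(P)>m_k(P)$. Then the top eigenvalue of every optimal partition is simple, and the number of optimal lines is at most the size of any cover.*

*Proof.* An optimal partition has $k$ classes. A top eigenspace of dimension at least two would contain a unit vector orthogonal to the difference of two class means. This would give an optimal solution with at most $k-1$ distinct centers, a contradiction. If $\mathbb Ra$ is optimal and $\pi$ minimizes $w_\pi(a)$, then $\pi$ is optimal and $a$ is its top eigenvector. $\square$

## 3. Preliminaries

Logarithms are to base 2. For rational input, $\ell$ denotes the input length in bits. We use three known facts.

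* **Cuttings** (Matoušek, 1991; Chazelle, 1993). For each $D$ there is $C_D$ with the following property. Given a finite multiset $\mathcal H$ of hyperplanes in $\mathbb R^D$ and $r\ge2$, the space can be covered by at most $r^{C_D}$ relatively open convex cells, each crossed by at most $|\mathcal H|/r$ hyperplanes. A hyperplane *crosses* a cell if it meets the cell without containing it. For fixed $D$ and rational input, the cells can be computed in time polynomial in $r$ and $\ell$.
* **Sign vectors** (Pollack & Roy, 1993). A list of $S$ polynomials of degree at most two in $p$ variables takes at most $(O(S))^p$ sign vectors.
* **ETH** (Impagliazzo et al., 2001). ETH asserts that, for some $\delta>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$. It implies the same statement for 3-colorability of graphs with $\nu$ vertices.

We have $\lambda(\pi)=\|\Pi_\pi X\|_{\rm op}^2$, where $X$ is the data matrix and $\Pi_\pi$ is the orthogonal projection that averages within classes. Thus, if two data sets lie in the ball of radius $N$ about the origin and corresponding points are within distance $\delta$, then
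$$|\lambda(\pi)-\lambda'(\pi)|\le 2N^2\delta\quad\text{for every }\pi. \tag{2}$$

## 4. Stability of one-dimensional clusterings and non-crossing graphs

Consider directed graphs on pairs $(t,i)$ with $0\le t\le k$ and $0\le i\le N$. Each edge goes from a layer $t-1$ to layer $t$ and lies on a *full path*, from $(0,0)$ to $(k,N)$. Such a graph is *non-crossing* if it has no two edges $(t-1,i)\to(t,i')$ and $(t-1,j)\to(t,j')$ with $i<j$ and $i'>j'$. A partition into $k$ intervals $(i_{t-1},i_t]$ is identified with the full path through the vertices $(t,i_t)$.

Put $\eta:=2^{-11}N^{-5}$.

**Proposition 1.** *Let $y_1\le\dots\le y_N$ have optimal $k$-means cost $w^*>0$. Call a partition good if its cost is at most $(1+\eta)w^*$. Then every good partition consists of $k$ intervals, and the union of the corresponding paths is non-crossing.*

*Proof.* Rescale so that $w^*=1$. In a partition of cost $w$ with fewer than $k$ classes, isolating the point farthest from its class mean saves at least $w/N$. Hence $w\ge1+1/N$, and good partitions have $k$ classes.

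Take two classes of a good partition, with means $c\le c'$. Put $\delta=c'-c$ and $\mu=(c+c')/2$. Merging them adds at most $N\delta^2/4$ to the cost, so $\delta\ge1/N$. Moving a point $y$ from the first class to the second changes the cost by at most $(1-1/N)(y-c')^2-(y-c)^2$. This change is at least $-\eta$, so
$$(1-1/N)\,2\delta(\mu-y)\ge (y-c)^2/N-\eta .$$
If $y\ge\mu-\delta/4$, the right side is at least $\delta^2/(32N)$, and then $\mu-y\ge\delta/(64N)$. The last inequality also holds if $y<\mu-\delta/4$. By symmetry, the two classes lie on opposite sides of $\mu$, with a gap of at least $1/(32N^2)$. In particular, the classes are intervals.

Suppose that two good paths cross. Then there are consecutive nonempty intervals $I_1,I_2,I_3$ such that the $t$th class is $I_1\cup I_2\cup I_3$ in one partition and $I_2$ in the other. Let $n_1,n_2,n_3$ be their sizes and $u,v$ the differences of their consecutive means. The gap estimate gives $u,v\ge1/(32N^2)$.

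Exchanging the tails of the two paths replaces these classes by $I_1\cup I_2$ and $I_2\cup I_3$. The sum of the two costs falls by
$$\frac{n_1n_3}{n_1+n_2+n_3}\left(\frac{n_1u^2}{n_1+n_2}+2uv+\frac{n_3v^2}{n_2+n_3}\right)\ge\frac{2uv}{N}>2\eta .$$
One of the new partitions therefore costs less than $w^*$, which is impossible. $\square$

**Proposition 2.** *Let the edge costs of a non-crossing graph be linear forms in $y\in\mathbb R^D$. There is a family of at most $k^{C\log k}N^C$ full paths, with $C=C(D)$, that contains a cheapest full path for every $y$. For rational costs it can be computed in time $k^{C\log k}(N\ell)^C$.*

*Proof.* We first express the optimum by a shallow recursion, and then evaluate the recursion for all $y$.

*Step 1.* The edges between two layers are totally ordered coordinatewise, so there are $E\le2kN$ edges in all. Choose a full path through each edge. Between each pair of consecutive layers, sort the $E$ edges of these paths, with multiplicity. The sorted list of heads equals the next sorted list of tails. Hence the $j$th edges form a full path $\gamma_j$. The paths satisfy $\gamma_1\le\dots\le\gamma_E$ coordinatewise and contain every edge.

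For an interval $J\subset\{1,\dots,E\}$, let $G_J=\bigcup_{j\in J}\gamma_j$, and let $F(J,u,v)$ be the least cost of a path from $u$ to $v$ in $G_J$. If $|J|=1$, or if $u$ and $v$ are at most one layer apart, there is at most one such path.

Otherwise, divide $J$ into at most $k$ intervals $J_b$ of size at most $\lceil|J|/k\rceil$. Call a vertex a *portal* if it lies in two different graphs $G_{J_b}$. By monotonicity, a portal lies on the last path of some $J_b$, so there are at most $k(k+1)$ portals.

The middle edge of a path from $u$ to $v$ lies in some $G_{J_b}$. The maximal subpath in $G_{J_b}$ around this edge has its ends $u',v'$ among $u$, $v$ and the portals. Thus
$$F(J,u,v)=\min_{b,u',v'}\big[F(J,u,u')+F(J_b,u',v')+F(J,v',v)\big].$$
Here $u'$ and $v'$ lie on opposite sides of the middle edge, and terms without a path are omitted. There are at most $k(k^2+k+2)^2\le\beta:=k^7$ terms.

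Each subproblem has either at most half the length or an interval of size at most $\lceil|J|/k\rceil$. The recursion is therefore a tree with at most $3\beta$ children per node and depth
$$h\le\log k+\log(2kN)/\log k+1 .$$

*Step 2.* We assign paths to the nodes of this tree in rounds. Each leaf starts with its unique path. A node is *active* if it has no path yet but all its children do. An active node has at most $\beta$ candidate paths, and the position of $y$ relative to at most $\beta^2$ hyperplanes determines a cheapest one.

Give weight $(2\beta)^j$ to a node at depth $j$, and let $\Psi$ be the total weight of the active nodes. Initially $\Psi\le(3\beta)^h(2\beta)^h\le\beta^{3h}$.

In each round, list the hyperplanes of every active node with multiplicity equal to its weight, take a cutting with $r=2\beta^3$, and branch over its cells. In the branch of a cell, assign a cheapest candidate to each active node none of whose hyperplanes crosses the cell. The active nodes that remain have total weight at most $\beta^2\Psi/r=\Psi/(2\beta)$. Each newly active node is the parent of a node just treated, so these also have total weight at most $\Psi/(2\beta)$.

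Thus $\Psi$ falls by a factor $\beta$ in each round, and the root receives a path within $3h+1$ rounds. Given $y$, follow a branch whose cells all contain $y$. By induction, every path assigned along this branch is cheapest for its subproblem at $y$. The number of branches is at most
$$r^{C_D(3h+1)}=k^{O(h)}=k^{O(\log k)}N^{O(1)}.$$
The tree and the multisets also have size $k^{O(h)}$, and each hyperplane is given by a difference of two path costs. This gives the time bound. $\square$

## 5. The theorem on optimal lines

### 5.1. The existence of data with prescribed optimizers

Let $L\ge2$ and $R,d\ge1$. A *chain function* on $\{0,\dots,R\}^L$ is a function
$$H(s)=\sum_{t=1}^Lu_t(s_t)-\sum_{t=1}^{L-1}\kappa_ts_ts_{t+1}-\|V(s)\|^2,\qquad V(s)=\sum_{t=1}^Ls_tv_t,$$
where the $u_t$ are arbitrary, $\kappa_t\ge0$ and $v_t\in\mathbb R^d$.

Let $e_0,\dots,e_d$ be the standard basis of $\mathbb R^{d+1}$, and put $z_i=(i-\frac{N+1}2)e_0$. A partition is *balanced* if it consists of $k$ intervals, each of size $k$ or $k+1$. The next proposition is proved in Appendix A.

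**Proposition 3.** *Let $H\ge0$ be a chain function and let $k\ge12dLR$. There are $N\le2k^2$ and $b>0$ with the following property. For every $0<\sigma\le1/(3N^3)$, there are $\epsilon,\varrho>0$ and $N$ distinct points $x_i\in\mathbb R^{d+1}$, with mean zero and $\|x_i-z_i\|<1/2$, such that:*

*(a) If $\min H=0$, then $\lambda^*=b$ and $m_{k-1}>m_k$. The optimal lines are exactly those spanned by $(1,\varrho V(s))$ with $H(s)=0$. The optimal partitions are balanced and do not depend on $\sigma$. As $\sigma\to0$, we have $x_i\to z_i$ and $\varrho\to0$.*

*(b) If $\min H\ge\zeta$, where $0<\zeta\le1$, then $\lambda^*\le b-\epsilon^2\zeta/2$.*

*(c) For rational $H$ and $\sigma=1/(3N^3)$, the numbers $b$ and $\epsilon$ are rational. They, and the points to any required number of bits, can be computed in time polynomial in $k$, that number and the length of $H$.*

### 5.2. The number of optimal lines

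**Theorem 1.** *Let $p\ge2$.*

*(a) There is $C=C(p)$ such that every uniform distribution $P$ on $N$ points of $\mathbb R^p$ with $m_{k-1}(P)>m_k(P)$ has at most $k^{C\log k}N^C$ optimal lines.*

*(b) For every $k\ge(4p)^4$, there is a uniform distribution $P$ on at most $2k^2$ points of $\mathbb R^p$, with mean zero and $m_{k-1}(P)>m_k(P)$, that has at least*
$$k^{(p-1)(\log k)/144}$$
*optimal lines. Moreover, let $\mathbb R\hat a_n$ be any optimal line of the empirical measure $P_n$ of the first $n$ terms of an i.i.d. sequence from $P$. Almost surely, the limit points of $\mathbb R\hat a_n$ are exactly the optimal lines of $P$.*

Thus no rule for choosing among empirical minimizers reduces the limit set in this example.

The factor $p-1$ in (b) also has the right order. Indeed, the signs of $N^2$ linear forms in $a$ determine the order of the projections. Suppose that optimal splittings of all intervals into at most $j$ classes are known for all $j\le2^t$. Then the signs of $N^{O(1)}$ quadratic forms determine optimal splittings for all $j\le\min(k,2^{t+1})$. Applying the bound on sign vectors in each of the $1+\lceil\log k\rceil$ rounds gives a cover of size $N^{O(p\log k)}$, with an absolute constant. For $N\le2k^2$, this is $k^{O(p\log k)}$.

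## 6. Proof of Theorem 1

Part (a) follows from Lemma 1 and the next lemma.

**Lemma 2.** *Any $N$ points of $\mathbb R^p$ have a cover of size at most $k^{C\log k}N^C$, with $C=C(p)$. For rational points it can be computed in time $k^{C\log k}\ell^C$.*

*Proof.* Put $K=4N^2/\eta$. Divide $\mathbb R^p$ into faces according to the signs of the linear forms
$$K\,a^T(x_i-x_j)-l\,a^T(x_{i'}-x_{j'}),$$
for all indices and all integers $|l|\le NK$. There are $N^{O(p)}$ faces. For fixed $p$, a point $a$ in each can be found in polynomial time by linear programming.

Fix such an $a$, let $\pi$ minimize $w_\pi(a)$, and let $a'$ lie in the same face. If $w_\pi(a)=0$, the forms with $l=0$ show that $w_\pi(a')=0$. Then $\pi$ alone serves the whole face.

Otherwise, choose $i',j'$ in a common class of $\pi$ so as to maximize $a^T(x_{i'}-x_{j'})$. Rescale $a$ and $a'$ by positive factors so that this difference equals 1 for both. Then $w_\pi(a)\ge1/2$.

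For any pair of points, the projected differences $\Delta$ at $a$ and $\Delta'$ at $a'$ compare in the same way with all the numbers $l/K$. Hence, if either lies in $[-N,N]$, then $|\Delta^2-\Delta'^2|\le2N/K$.

The coefficients in (1) sum to at most $N/2$. Within classes of $\pi$ we have $|\Delta'|\le1$, so $w_\pi(a')\le N/2$. If $\pi'$ is a minimizer at $a'$, it follows that $\Delta'^2\le N$ within classes of $\pi'$. For each of $\pi$ and $\pi'$, the costs at $a$ and $a'$ therefore differ by at most $N^2/K$. Consequently
$$w_{\pi'}(a)\le w_\pi(a)+2N^2/K\le(1+\eta)\,w_\pi(a).$$

So every minimizer at every point of the face is a full path in the non-crossing graph that Proposition 1 gives at $a$. This graph is found by dynamic programming, by computing the cheapest path through each possible edge. Its edge costs at $a'$ are linear in $(a'_ia'_j)_{i\le j}$. Apply Proposition 2 with $D=p(p+1)/2$, and take the union over all faces. $\square$

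For part (b), we need a nonnegative chain function with many zeros. Order the cube $\{0,1\}^m$ by the reflected Gray code: traverse the face $\xi_m=0$ recursively, flip $\xi_m$, and traverse the face $\xi_m=1$ in reverse. For each $i$ and each value of $(\xi_{i+1},\dots,\xi_m)$, this path has exactly one edge in direction $i$.

Let $s:\{0,1\}^m\to\{0,\dots,R\}$. The *increment* of $s$ on an edge in direction $i$ is its value at $\xi_i=1$ minus its value at $\xi_i=0$. Let $D_i$ be the mean squared increment over the path edges in direction $i$. Write $\chi_i=2\xi_i-1$, and let $\mathbb E$ denote the average over the cube. Put
$$A_i=2\,\mathbb E[\chi_is],\qquad C_{ij}=2\,\mathbb E[\chi_i\chi_js^2],\qquad M=2^{m+4}R^2,\qquad \Delta_i=M^{m-i},$$
$$Z(s)=\sum_i\Delta_iA_i,\qquad H_0(s)=\sum_i\Delta_i^2D_i+2\sum_{i<j}\Delta_i\Delta_jC_{ij}-Z(s)^2 .$$
When the values of $s$ are listed in path order, $H_0$ is a chain function with $L=2^m$, $d=1$ and $V=Z$.

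**Lemma 3.** *If $s(\xi)=r_0+\sum_ir_i\xi_i$, then $H_0(s)=0$ and $Z(s)=\sum_iM^{m-i}r_i$. If $s$ is not affine, then $H_0(s)\ge2^{-m-1}$.*

*Proof.* We have
$$H_0=\sum_i\Delta_i^2(D_i-A_i^2)+2\sum_{i<j}\Delta_i\Delta_j(C_{ij}-A_iA_j). \tag{3}$$
Let $h$ be the first direction in which the increments on path edges are not all equal, with $h=m+1$ if there is none. For $i<h$, let $r_i$ be the common increment.

We claim that, for each $i\le h$, the function $s-\sum_{j<i}r_j\xi_j$ depends only on $\xi_i,\dots,\xi_m$. This is trivial for $i=1$. If it holds for $i$, every cube edge in direction $i$ has the same increment as the path edge with the same $(\xi_{i+1},\dots,\xi_m)$. When $i<h$, this gives the claim for $i+1$. In particular, $s$ is affine exactly when $h=m+1$.

For $i<h$, we can write $s=r_i\chi_i/2+g$, where $g$ does not depend on $\xi_i$. Then $A_i=r_i$, $D_i=r_i^2$ and
$$C_{ij}=2r_i\,\mathbb E[\chi_jg]=A_iA_j\qquad(j>i).$$
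All terms of (3) with $i<h$ therefore vanish. This proves the first assertion.

Now let $h\le m$. By the claim, $A_h$ is the mean increment over the path edges in direction $h$. So $D_h-A_h^2$ is the variance of $\mu=2^{m-h}$ integers that are not all equal, and it is at least $(\mu-1)/\mu^2\ge2^{-m}$. Every other parenthesis in (3) has absolute value at most $2R^2$. The remaining terms thus total at most
$$2R^2\Delta_h^2\big((1-1/M)^{-2}-1\big)\le 8R^2\Delta_h^2/M=2^{-m-1}\Delta_h^2$$
in absolute value. Hence $H_0\ge2^{-m-1}\Delta_h^2\ge2^{-m-1}$. $\square$

We now construct the population. Put $d=p-1$, $m=\lfloor(\log k)/6\rfloor$ and $R=m2^m$. Concatenate $d$ copies of the chain, with $\kappa_t=0$ between copies, so that
$$H=\sum_{\alpha=1}^dH_0(s^\alpha),\qquad V=(Z(s^1),\dots,Z(s^d)),\qquad L=d2^m.$$
Since $12dLR\le12d^28^m\le k$, Proposition 3 applies.

The functions $\sum_ir_i\xi_i$ with integers $0\le r_i<2^m$ give $2^{m^2}$ different values of $Z$, because $M>2^m$. There are therefore at least $2^{dm^2}$ optimal lines. As $m\ge(\log k)/12$, this is the required number.

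It remains to identify the limit points. For a probability vector $\omega$ on the $N$ points, let $\Phi_\pi(\omega)$ be the least weighted loss with partition $\pi$. Let $\omega^0$ be uniform and $\omega_n$ the empirical weights. Since $\omega_n\to\omega^0$ almost surely, continuity shows that every limit point of $\mathbb R\hat a_n$ is optimal.

Conversely, let $\pi$ be optimal. By Lemma 1, $\Phi_\pi$ and its minimizing line depend smoothly on $\omega$ near $\omega^0$. Let $l_\pi\in\mathbb R^N$ be the vector of squared distances from the points to their centers at $\omega^0$. We have $\Phi_\pi(\omega)\le\langle l_\pi,\omega\rangle$, with equality at $\omega^0$. Hence
$$\Phi_\pi(\omega)=m_k(P)+\langle l_\pi,\omega-\omega^0\rangle+O(\|\omega-\omega^0\|^2). \tag{4}$$

As $\sigma\to0$, the vector $l_\pi$ tends to the vector $l_\pi^0$ of squared distances from the $z_i$ to their class means. For balanced partitions, these vectors are rearrangements of one another. They are distinct, as one sees at the first point of the first class in which two partitions differ. Thus, for sufficiently small $\sigma$,
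$$\langle l_\pi-l_{\pi'},\,l_\pi^0\rangle>0\quad\text{for all optimal }\pi\ne\pi',$$
because the left side tends to $\|l^0_\pi-l^0_{\pi'}\|^2/2$. Fix such a $\sigma$.

The entries of $l_\pi-l_{\pi'}$ sum to zero. Projecting $-l_\pi^0$ onto the zero-sum hyperplane, we therefore find a closed ball $\mathcal U$ in that hyperplane on which $\langle l_{\pi'}-l_\pi,\cdot\rangle>0$ for every other optimal $\pi'$. By (4), and by continuity for the non-optimal partitions, the event $\sqrt n(\omega_n-\omega^0)\in\mathcal U$ makes $\pi$ the only optimal partition for $P_n$ once $n$ is large.

By the central limit theorem, the probability of this event has a positive limit. It therefore occurs infinitely often with positive probability, and hence with probability one by the Hewitt–Savage law. Along these times, $\mathbb R\hat a_n$ tends to the line of $\pi$. Since there are finitely many partitions, the proof is complete. $\square$

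## 7. Computation of the global minimizer

An optimal partition gives the RKM estimator through one eigenvector computation.

**Theorem 2.** *Fix $p\ge2$, and consider equally weighted rational points in $\mathbb R^p$, with $q=1$.*

*(a) An optimal partition can be found in time $k^{C\log k}\ell^C$, where $C=C(p)$.*

*(b) Under ETH, there is an absolute constant $c>0$ such that no algorithm finds an optimal partition in time $O(k^{c\log k}\ell^{C})$, for any constant $C$.*

*Proof.* For (a), compute the cover of Lemma 2 and compare the numbers $\lambda(\pi)$. They are algebraic of degree at most $p$ and can be compared exactly in polynomial time.

For (b), it suffices to treat $p=2$, since zero coordinates can be appended. Take a graph with $\nu$ vertices, and divide them into $m=\lceil\sqrt\nu\,\rceil$ groups of size at most $m$. Number the pairs (group, proper 3-coloring of that group) by distinct integers $1\le j\le K:=m3^m$. Give pair $j$ the *label* $j+(2K+1)j^2\le4K^3$. The sum of two labels determines $j+j'$ and $j^2+j'^2$, and hence $\{j,j'\}$.

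Put $R=4mK^3$, and let $\mathbf 1_I$ be the vertex of the cube with support $I$. Define $H$ by adding 1 to $H_0$ for each violated condition in the following list:

* $s(0)=0$;
* for each $i$, $s(\mathbf 1_{\{i\}})$ is a label of group $i$;
* for each $i<i'$, $s(\mathbf 1_{\{i,i'\}})$ is the sum of labels of groups $i$ and $i'$ whose colorings together are proper.

Each condition involves one value of $s$, so $H$ is a nonnegative chain function.

A proper coloring with labels $r_i$ gives $H(\sum_ir_i\xi_i)=0$. Conversely, suppose that $H(s)<\zeta:=2^{-m-1}$. By Lemma 3, $s$ is affine, and it violates no condition. Hence $s=\sum_ir_i\xi_i$, where $r_i$ is a label of group $i$. Since sums determine pairs, these colorings are pairwise compatible, and the graph is 3-colorable.

Apply Proposition 3 with $k=12\cdot2^mR=2^{O(m)}$, and put $\Gamma=\epsilon^2\zeta/2$. Round each point to a rational point within distance $\Gamma/(8N^2)$. By (2), the graph is 3-colorable exactly when the rounded data have $\lambda^*>b-\Gamma/2$.

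The construction takes time $2^{O(m)}$. The assumed algorithm would therefore decide 3-colorability in time $2^{O(c\nu)+O_C(\sqrt\nu)}$. For a small absolute constant $c$, this contradicts ETH. $\square$

## 8. Conclusion

For RKM clustering of equally weighted points on a line in fixed dimension, both the number of optimal subspaces under Terada's hypothesis and the cost of exact minimization are at most $k^{O(\log k)}$ times a fixed polynomial. The first bound is attained up to the constant in the exponent, by a population whose estimator accumulates at every optimal line. The second is optimal in the same sense under ETH.

The optimal lines in our examples are very close together, so the results do not exclude fast approximate solutions. The restrictions on the exact algorithm seem unavoidable. For $q\ge2$ the problem contains planar $k$-means, and for unbounded $p$ it contains 2-means; both are NP-hard (Mahajan et al., 2012; Aloise et al., 2009). The number of optimal subspaces for $q\ge2$ is not determined here.

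## References

Aloise, D., Deshpande, A., Hansen, P. & Popat, P. (2009). NP-hardness of Euclidean sum-of-squares clustering. *Mach. Learn.* 75.

Carstensen, P. (1983). *The complexity of some problems in parametric linear and combinatorial programming.* Thesis, University of Michigan.

Chazelle, B. (1993). Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.* 9.

Cohen-Addad, V., Karthik C. S., Saulpic, D. & Schwiegelshohn, C. (2026). Near-optimal bounds for parameterized Euclidean $k$-means. arXiv:2603.28268.

Cole, R. (1987). Slowing down sorting networks to obtain faster sorting algorithms. *J. ACM* 34.

De Soete, G. & Carroll, J. D. (1994). $K$-means clustering in a low-dimensional Euclidean space. In *New Approaches in Classification and Data Analysis.* Springer.

Fisher, W. D. (1958). On grouping for maximum homogeneity. *J. Amer. Statist. Assoc.* 53.

Gajjar, K. & Radhakrishnan, J. (2019). Parametric shortest paths in planar graphs. arXiv:1811.05115.

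Grønlund, A. et al. (2017). Fast exact $k$-means, $k$-medians and Bregman divergence clustering in 1D. arXiv:1701.07204.

Gusfield, D. (1980). *Sensitivity analysis for combinatorial optimization.* Thesis, University of California, Berkeley.

Hrubeš, P. & Yehudayoff, A. (2021). Shadows of Newton polytopes. *Proc. CCC.*

Impagliazzo, R., Paturi, R. & Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63.

Inaba, M., Katoh, N. & Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *Proc. SoCG.*

Mahajan, M., Nimbhorkar, P. & Varadarajan, K. (2012). The planar $k$-means problem is NP-hard. *Theoret. Comput. Sci.* 442.

Matoušek, J. (1991). Cutting hyperplane arrangements. *Discrete Comput. Geom.* 6.

Mulmuley, K. & Shah, P. (2001). A lower bound for the shortest path problem. *J. Comput. System Sci.* 63.

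Nikolova, E., Kelner, J., Brand, M. & Mitzenmacher, M. (2006). Stochastic shortest paths via quasi-convex maximization. *Proc. ESA.*

Pollack, R. & Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Mathematika* 40.

Pollard, D. (1981). Strong consistency of $k$-means clustering. *Ann. Statist.* 9.

Terada, Y. (2012). Strong consistency of reduced $k$-means clustering. arXiv:1212.4942.

## Appendix A. The existence of the data in Proposition 3

We first represent a chain function by lattice paths, and then represent lattice paths by partitions.

Let $Q_0=\{0,\dots,R\}^2$. For $1\le t\le L$, obtain $Q_t$ by shifting $Q_{t-1}$ by $R+1$, to the east if $t$ is odd and to the north if $t$ is even. Join neighboring points of the union by east and north edges.

A *route* is a path from the southwest corner of $Q_0$ to the northeast corner of $Q_L$. It has $\Lambda=L(R+1)+2R\le3LR$ edges. In local coordinates, it enters $Q_t$ at $(0,s_t)$ if $t$ is odd and at $(R-s_t,0)$ if $t$ is even. This defines its state vector $s$, and every $s\in\{0,\dots,R\}^L$ occurs.

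**Lemma 4.** *The edges can be given costs $c_e$ and vectors $v_e\in\mathbb R^d$ such that the sums $c(\gamma)$ and $V(\gamma)$ along any route with state vector $s$ satisfy*
$$V(\gamma)=V(s),\qquad c(\gamma)-\|V(\gamma)\|^2\ge H(s).$$
*For each $s$, some route gives equality.*

*Proof.* Let $1\le t<L$. For odd $t$, charge $\kappa_tj$ for an east edge of $Q_t$ at local height $j$. The cheapest passage through $Q_t$ then costs $\kappa_ts_t(R-s_{t+1})$. For even $t$, charge $\kappa_tj$ for a north edge at local abscissa $j$. The cheapest passage costs $\kappa_t(R-s_t)s_{t+1}$.

Each of these is $-\kappa_ts_ts_{t+1}$ plus a term depending on one state. For $1\le t\le L$, give the edge entering $Q_t$ the vector $s_tv_t$, and the cost $u_t(s_t)$ minus the extra terms that depend on $s_t$. All other costs and vectors are zero. $\square$

*Proof of Proposition 3.* Dilate the graph by the factor $4d$, and append $k-4d\Lambda$ east steps at its end. Routes become lattice paths with $k$ steps from $(0,0)$ to a point $(k-h,h)$, where $0<h<k$.

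In the rectangle spanned by these endpoints, call a lattice point *forbidden* if it is not on the resulting graph. Since $4d\ge4$, the routes are exactly the monotone lattice paths that avoid forbidden points.

Put $N=k^2+h$, and give the lattice point $(j,j')$ the index $kj+(k+1)j'$. The indices are distinct because $j'<k$. Cutting $\{1,\dots,N\}$ at the indices of a path identifies monotone lattice paths with balanced partitions. The data will be
$$x_i=z_i+\delta_i-\delta_{i-1},\qquad \delta_0=\delta_N=0,$$
so their mean is zero. We start with all $\delta_i=0$.

*Step 1: the unperturbed data.* A set of $\nu$ distinct integers has within-class cost at least $(\nu^3-\nu)/12$. By (1), the excess is at least $1/N$ unless the integers are consecutive. The function $(\nu^3-\nu)/12$ is strictly convex on the nonnegative integers and takes values in $\frac12\mathbb Z$.

Hence all balanced partitions have the same value $\lambda(\pi)=b$, and every other partition has $\lambda(\pi)\le b-1/N$. Since $k\ge24$, we have $N^2\le b\le N^3$.

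*Step 2: excluding forbidden points.* Put $\delta_i=\sigma e_0$ at the indices of forbidden points. Consider a balanced partition with cuts $i_t$, class sizes $\nu_t$ and unperturbed means $\mu_t$. Reading all vectors as scalars along $e_0$, summation by parts gives
$$\lambda(\pi)=b-2\sum_{t=1}^{k-1}\delta_{i_t}(\mu_{t+1}-\mu_t)+\sum_{t=1}^k\frac{(\delta_{i_t}-\delta_{i_{t-1}})^2}{\nu_t}.$$
This equals $b$ for a route, and it is at most $b-2\sigma+\sigma^2$ for any other lattice path. By (2), an unbalanced partition has $\lambda(\pi)\le b-1/N+2N^2\sigma$. Thus every partition other than a route has $\lambda(\pi)\le b-\sigma$.

*Step 3: inserting the edge data.* Let $T\ge1$ be an integer bounding $\sum_e|c_e|$ and $\sum_e\|v_e\|$. Put
$$\epsilon=\frac{\sigma^2}{64N^5T^2},\qquad \tau=2\Lambda\epsilon,\qquad \varrho=\frac{\epsilon}{\sqrt{b-\tau}} .$$
A dilated edge $e$ corresponds to $4d$ consecutive classes of a common size $\nu\in\{k,k+1\}$. Group them into $2d$ consecutive pairs, indexed by $(\alpha,\pm)$ with $1\le\alpha\le d$. We change only the vector $\delta$ at the cut in the middle of each pair. This cut belongs to no other edge.

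If $S$ and $S'$ are the two class sums, the pair contributes
$$\frac{(S+S')(S+S')^T}{2\nu}+gg^T,\qquad g=\frac{S'-S}{\sqrt{2\nu}}=\frac{\nu^2e_0-2\delta}{\sqrt{2\nu}},$$
to $B_\pi$. The first term does not depend on $\delta$. Choose $\delta$ so that
$$g=\rho_ee_0+\Big(\psi_{e\alpha}\pm\sqrt{\epsilon-\psi_{e\alpha}^2}\Big)e_\alpha,$$
where
$$\rho_e=\sqrt{\frac{\nu^3}2-\frac{\epsilon^2c_e}{2d}},\qquad \psi_{e\alpha}=\frac{\epsilon\sqrt{b-\tau}\,v_{e\alpha}}{2\rho_e}.$$
This is possible because $\rho_e\ge1$ and $\psi_{e\alpha}^2\le\epsilon^2N^3T^2\le\epsilon$.

The vector $g$ changes by at most $2\sqrt\epsilon$, so $\|\delta\|\le\sqrt{N\epsilon}$. Each point moves by at most $2\sqrt{N\epsilon}$, and by (2) each $\lambda(\pi)$ changes by at most $\sigma/2$. Therefore
$$\lambda(\pi)\le b-\sigma/2\quad\text{unless }\pi\text{ is a route}. \tag{5}$$
The total displacement of each point is at most $\sigma+2\sqrt{N\epsilon}<1/2$, so the points are distinct.

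For a route $\gamma$, write $c=c(\gamma)$ and $V=V(\gamma)$. Summing the contributions gives, exactly,
$$B_\gamma=\begin{pmatrix}b-\epsilon^2c&\epsilon\sqrt{b-\tau}\,V^T\\ \epsilon\sqrt{b-\tau}\,V&\tau I_d\end{pmatrix}.$$
Thus, for a unit vector $a=(a_0,y)$,
$$b-a^TB_\gamma a=\epsilon^2a_0^2\big(c-\|V\|^2\big)+\big\|\sqrt{b-\tau}\,y-\epsilon a_0V\big\|^2. \tag{6}$$

By Lemma 4, both terms are nonnegative. They vanish together exactly when $c=\|V\|^2$ and $a$ is proportional to $(1,\varrho V)$. Partitions with fewer than $k$ classes are covered by (5). This proves (a).

Suppose that $\min H\ge\zeta$. If $a_0^2\ge1/2$, the first term of (6) is at least $\epsilon^2\zeta/2$. Otherwise $\|y\|^2\ge1/2$, and the second term is at least 1, because $b-\tau\ge8$ and $\epsilon\|V\|\le1$. Together with (5), this proves (b).

Finally, the construction uses polynomially many rational operations and square roots, nested to bounded depth. This proves (c). $\square$
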